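# The Worst-Case Cost of Derandomizing Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing (SA) on $[0,1]^d$, with a truncated product random walk kernel, when its random numbers are replaced by a fixed sequence. Let $N(\delta)$ be the length of the shortest input whose candidate values come within $\delta$ of every point, for all objective functions and starting points. For Gaussian and Cauchy kernels and non-increasing acceptance thresholds, we show that $N(\delta)$ has a phase transition at an explicit step size determined by the golden ratio. Above this step size $N(\delta)$ is polynomial in $1/\delta$. Below it $N(\delta)=\exp\Theta(\log^2(1/\delta))$, although random input needs only polynomial time. Our inputs are explicit. When the thresholds are also summable, they give a deterministic algorithm which converges, in any dimension, for every objective function that is continuous at a global maximizer. In contrast, no $(t,d)$-sequence gives a guarantee that is uniform in the objective function and the starting point.

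## 1 Introduction

Simulated annealing (Kirkpatrick et al., 1983) maximizes a function $\varphi$ by drawing candidate values around a current location and accepting some of them. On a bounded domain it has a simple guarantee. If the proposal density is bounded below, then any given ball of radius $\delta$ receives a candidate after $\mathcal O(\delta^{-d})$ iterations on average, whatever $\varphi$ is. This fact underlies the convergence results of Bélisle (1992).

For pure random search the same guarantee can be obtained without randomness, by using a low discrepancy sequence (Niederreiter, 1992, Chapter 6). Gerber and Bornn (2017) proposed to derandomize SA in the same way. Under a condition on the level sets of $\varphi$, they proved convergence for partially randomized $(t,d)$-sequences, and for deterministic ones when $d=1$. These results give no rate for the optimization error. The difficulty is that an input point produces different candidates from different locations, and the location depends on $\varphi$.

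We ask whether *any* deterministic input retains the guarantee of Monte Carlo SA, and at what cost. For the truncated Gaussian and Cauchy kernels used by Gerber and Bornn, the answer depends on
$$\lambda=1-g(1/2)/g(0),$$
where $g$ is the density of the increments. Narrow kernels have $\lambda$ close to one. With non-increasing acceptance thresholds, the optimal worst-case time needed to propose within $\delta$ of every point is

- of order $\delta^{-d}$, up to a logarithmic factor, if $\lambda<1/2$;
- polynomial in $1/\delta$ if $\lambda+\lambda^2<1$;
- $\exp\Theta(\log^2(1/\delta))$ if $\lambda+\lambda^2>1$.

Thus SA with these kernels can always be derandomized, but for narrow kernels the price is superpolynomial. Moreover, $(t,d)$-sequences cannot serve this purpose: their worst-case time is infinite for small $\delta$, at every step size.

Section 2 describes the algorithm and earlier work, and Section 3 defines the cost of derandomization. The results are stated in Section 4, and Section 5 lists open questions. The longer proofs are in the appendices.

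## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X=[0,1]^d$ and $\varphi^*=\sup_{\mathcal X}\varphi$. Distances are in the supremum norm, and $B_\delta(\mathbf z)$ is the closed ball in $\mathcal X$. A *letter* is a point of $[0,1)^d$ and a *word* is a finite sequence of letters. We put $\lambda_c=(\sqrt5-1)/2$, so that $\lambda_c+\lambda_c^2=1$. Implicit constants depend only on $d$ and on the kernel.

### 2.2 Simulated annealing with a prescribed input

The following assumption is in force throughout.

**(A)** The function $g:[-1,1]\to(0,1]$ is continuous, even and non-increasing on $[0,1]$, with $g(1/2)<g(0)=1$.

For $x,y\in[0,1]$ let
$$F(x,y)=\frac{\int_0^y g(w-x)\,dw}{\int_0^1 g(w-x)\,dw},$$
and let $Q(x,\cdot)$ be the inverse of $F(x,\cdot)$. Both functions are $C^1$ on $[0,1]^2$, and we apply them to vectors coordinatewise. The Gaussian and Cauchy kernels with step size $\sigma$ correspond to $g(w)=e^{-w^2/(2\sigma^2)}$ and $g(w)=(1+w^2/\sigma^2)^{-1}$.

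> **Algorithm 1.** Take $\mathbf x^0\in\mathcal X$, letters $(\mathbf u^n)_{n\ge1}$ and thresholds $\tau_n\in[0,\infty)$. For $n=1,2,\dots$:
>
> 1. Compute the candidate $\mathbf y^n=Q(\mathbf x^{n-1},\mathbf u^n)$.
> 2. If $\varphi(\mathbf y^n)\ge\varphi(\mathbf x^{n-1})-\tau_n$, *move* to $\mathbf x^n=\mathbf y^n$. Otherwise set $\mathbf x^n=\mathbf x^{n-1}$.

The Metropolis rule with temperature $T_n$ and input $v^n\in(0,1)$ is the case $\tau_n=-T_n\log v^n$. Derandomization includes the choice of $(v^n)$. A constant $v^n$ and a non-increasing cooling schedule give non-increasing thresholds, that is, threshold accepting (Dueck and Scheuer, 1990).

### 2.3 Related work

The closest results are those of Gerber and Bornn (2017) and their extension to time-varying kernels (Gerber and Bornn, 2018). Both treat deterministic input only for $d=1$. Chen et al. (2011) prove the consistency of Markov chain samplers driven by completely uniformly distributed sequences, for a fixed target distribution. Kornowski (2026) and Krieg (2026) separate randomized from deterministic optimization in oracle models. Our separation is of a different kind, since both the algorithm and the dimension are fixed.

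Asking one input to work for all instances is the idea behind universal traversal sequences (Aleliunas et al., 1979). Our lower bounds use a pursuit game with an invisible evader, in the spirit of Britnell and Wildon (2013). The recursion in Appendix B.1 resembles those in quasi-polynomial algorithms for parity games (Czerwiński et al., 2019; Parys, 2019). We use no result from these four papers.

## 3 Covering inputs

**Definition 1.** Fix the thresholds. A word $\mathbf u^1,\dots,\mathbf u^N$ is *$\delta$-covering* if, for all $\varphi:\mathcal X\to\mathbb R$ and all $\mathbf x^0,\mathbf z\in\mathcal X$, one of the candidates $\mathbf y^1,\dots,\mathbf y^N$ lies in $B_\delta(\mathbf z)$. The least length of such a word is denoted by $N(\delta)$.

Comparing volumes gives $N(\delta)\ge(2\delta)^{-d}$. Since $\varphi(\mathbf x^n)\ge\varphi(\mathbf y^n)$ for all $n$, a covering word bounds the optimization error. Our lower bounds hold in the following stronger form, which also concerns this error.

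**Definition 2.** An input *fails at level $\delta$ up to time $N$* if, for every choice of thresholds, there are a starting point and a polynomial $\varphi$ such that:

1. $|y_1^n-1/2|>\delta$ and $\varphi(\mathbf x^n)\le\varphi^*-\delta/2$ for all $1\le n\le N$;
2. $\varphi(\mathbf x)\ge\varphi^*-\delta/3$ whenever $|x_1-1/2|\le\delta/4$;
3. $\varphi$ is 1-Lipschitz if all the thresholds are zero.

On such a function, Monte Carlo SA reaches an error of at most $\delta/3$ after $\mathcal O(1/\delta)$ iterations on average.

## 4 Convergence results

### 4.1 Preliminary results

Differentiating $F(x,Q(x,u))=u$ gives
$$1-\partial_xQ(x,u)=\frac{(1-u)g(x)+u\,g(1-x)}{g(Q(x,u)-x)}.\tag{1}$$
We set
$$\lambda=1-g(1/2)=\partial_xQ(1/2,1/2),\qquad \bar\lambda=1-g(1),\qquad \Lambda=\max|\partial_xQ|.$$

**Lemma 1.** *The map $Q(x,\cdot)$ is increasing and $1/g(1)$-Lipschitz. Let $z\in(0,1)$ and $u^*=F(z,z)$. Then $F(x,z)\le u^*$ for $x\ge z$, and $F(x,z)\ge u^*$ for $x\le z$. Moreover, $Q(x,u^*)-z=\theta(x-z)$ for some $\theta\in[0,\bar\lambda]$.*

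*Proof.* The proposal density is at least $g(1)$, which gives the first claim. For $x\ge z$, Assumption (A) gives
$$\int_0^zg(w-x)\,dw\le\int_0^zg(w-z)\,dw,\qquad \int_z^1g(w-x)\,dw\ge\int_z^1g(w-z)\,dw.$$
Hence $F(x,z)\le u^*$ and $Q(x,u^*)\ge z$. The case $x\le z$ is symmetric. Finally, $Q(z,u^*)=z$, and $\partial_xQ\le\bar\lambda$ by (1). ∎

**Lemma 2.** *For Gaussian kernels, $\Lambda=\lambda$. For Cauchy kernels with $\lambda<\lambda_c$, either $\Lambda=\lambda$ or $\Lambda<1/2$.*

The proof is in Appendix A.

### 4.2 Upper bounds

**Theorem 1.** *For every $\delta\in(0,1/2)$ there is an explicit word, depending only on $d$, $g$ and $\delta$, with the following properties.*

1. *In general, it has length $\exp\mathcal O(\log^2(1/\delta))$ and is $\delta$-covering for all non-increasing thresholds.*
2. *If $\Lambda<\lambda_c$, it has length $\mathcal O(\delta^{-3d})$ and is $\delta$-covering for all thresholds.*
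3. *If $\Lambda<1/2$, it has length $\mathcal O(\delta^{-d}\log(1/\delta))$ and is $\delta$-covering for all thresholds.*

The proof is in Appendix B. The theorem yields a convergence result with no condition on the level sets of $\varphi$.

**Corollary 1.** *Run Algorithm 1 from any starting point, with non-increasing thresholds, on the concatenation of the words of Theorem 1 for $\delta=2^{-2},2^{-3},\dots$. Suppose that $\varphi(\mathbf x^*)=\varphi^*$.*

1. *If $\varphi$ is continuous at $\mathbf x^*$ and $\sum_n\tau_n<\infty$, then $\varphi(\mathbf x^n)\to\varphi^*$.*
2. *If $\varphi^*-\varphi(\mathbf x)\le\|\mathbf x-\mathbf x^*\|$ on $\mathcal X$, then for some $c>0$*
$$\varphi^*-\max_{n\le N}\varphi(\mathbf x^n)=\mathcal O\big(e^{-c\sqrt{\log N}}\big).$$
*The bound improves to $\mathcal O(N^{-1/(3d)})$ if $\Lambda<\lambda_c$, and to $\mathcal O((N^{-1}\log N)^{1/d})$ if $\Lambda<1/2$.*

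*When $\Lambda<\lambda_c$, the thresholds need not be monotone.*

*Proof.* The word for $\delta=2^{-k}$ produces a candidate $\mathbf y^{n_k}\in B_\delta(\mathbf x^*)$. Part 2 follows by adding the lengths of the words. For part 1, every $n\ge n_k$ satisfies $\varphi(\mathbf x^n)\ge\varphi(\mathbf y^{n_k})-\sum_{m>n_k}\tau_m$, and the right-hand side tends to $\varphi^*$ as $k\to\infty$. ∎

### 4.3 Lower bounds

**Theorem 2.** *For every $(t,d)$-sequence there is a $\delta>0$ such that the sequence fails at level $\delta$ up to time $N$, for every $N$.*

The objective function and the starting point may depend on $N$. The theorem therefore excludes a uniform rate, and does not assert divergence for a fixed function.

**Theorem 3.** *If $\lambda>\lambda_c$, there are $c,\delta_0>0$, depending only on $g$, such that for $\delta<\delta_0$ every input fails at level $\delta$ up to time $\exp(c\log^2(1/\delta))$.*

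The proofs are in Appendices C and D. For zero thresholds and $\lambda>\lambda_c$, Theorem 3 shows that the rate $e^{-c\sqrt{\log N}}$ of Corollary 1 is optimal in the worst case over 1-Lipschitz functions and starting points, apart from the value of $c$.

The golden ratio arises as follows. Measure positions from the target. The letter that sends $a$ to the target sends $x$ to about $\lambda(x-a)$. Many different letters with $a\approx s$ are needed to deal with all possible locations near $s$. A chain that accepts three of them follows
$$s\ \to\ 0\ \to\ -\lambda s\ \to\ -(\lambda+\lambda^2)s.$$
It ends further from the target exactly when $\lambda>\lambda_c$. The input can prevent this by catching the chain near $0$ after each such letter, but that is the original problem at a smaller scale. Costs then multiply over a number of scales of order $\log(1/\delta)$.

### 4.4 Gaussian and Cauchy kernels

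Lemma 2 and Theorems 1 and 3 together give our main result.

**Theorem 4.** *Consider a truncated Gaussian or Cauchy kernel, any $d\ge1$ and any non-increasing thresholds. As $\delta\to0$,*
$$\begin{aligned}
(2\delta)^{-d}\le N(\delta)&=\mathcal O(\delta^{-d}\log(1/\delta))&&\text{if }\lambda<1/2,\\
N(\delta)&=\mathcal O(\delta^{-3d})&&\text{if }\lambda<\lambda_c,\\
\log N(\delta)&=\Theta(\log^2(1/\delta))&&\text{if }\lambda>\lambda_c.
\end{aligned}$$

The parameter $\lambda$ decreases with $\sigma$, and the corresponding step sizes are as follows.

| Kernel | $\lambda$ | $\sigma$ at $\lambda=\lambda_c$ | $\sigma$ at $\lambda=1/2$ |
|---|---|---|---|
| Gaussian | $1-e^{-1/(8\sigma^2)}$ | $(16\log(1/\lambda_c))^{-1/2}\approx0.360$ | $(8\log2)^{-1/2}\approx0.425$ |
| Cauchy | $(1+4\sigma^2)^{-1}$ | $\sqrt{\lambda_c}/2\approx0.393$ | $1/2$ |

## 5 Conclusion

For truncated Gaussian and Cauchy kernels, the consistency of SA requires no randomness, and for wide kernels neither does a nearly optimal rate. Below the critical step size, no deterministic input covers the domain in polynomial time in the worst case.

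We have not settled the critical case $\lambda=\lambda_c$, the optimal exponent for $1/2\le\lambda<\lambda_c$, or the need for the logarithm when $\lambda<1/2$. The constant $c$ that we obtain in Theorem 3 is very small, and our lower bounds do not describe performance on typical functions.

## Appendix A. Proof of Lemma 2

Fix $x$ and let $R$ denote the right-hand side of (1).

*Gaussian kernels.* View $R$ as a function of $w=(Q(x,u)-x)/\sigma$, which ranges over an interval $I$ of length $1/\sigma$. The product $R(w)e^{-w^2/2}$ is affine in $u$, and $du/dw$ is proportional to $e^{-w^2/2}$. Hence $R'-wR$ is constant, so $R''-wR'=R$. Also $R=1$ at the endpoints of $I$.

By Itô's formula, $R(w)=\mathbb E_w[e^{-\zeta}]\le1$, where $\zeta$ is the exit time from $I$ of the process $dX=-X\,ds+\sqrt2\,dB$. Started from $w$, this process is $we^{-s}+X^0_s$, with $X^0$ centred Gaussian.

Anderson's inequality (Anderson, 1955) states that translating a symmetric convex set cannot increase its measure under a centred Gaussian law. It shows that $\zeta$ is stochastically largest when $w=0$ and $I$ is centred at zero. This is the case $x=u=1/2$. Hence $1-\lambda\le R\le1$.

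*Cauchy kernels.* Put $\theta_0=-\arctan(x/\sigma)$, $\theta_1=\arctan((1-x)/\sigma)$ and $\theta=(1-u)\theta_0+u\theta_1$. Then
$$R=\frac{(1-u)\cos^2\theta_0+u\cos^2\theta_1}{\cos^2\theta}.$$
Let $\ell=\theta_1-\theta_0\in(0,\pi)$, $p=u\ell$ and $q=(1-u)\ell$, with $0<u<1$. Apply the Cauchy–Schwarz inequality to the identity $\sin\ell\cos\theta=\sin q\cos\theta_0+\sin p\cos\theta_1$. This gives
$$\frac{\sin^2\ell}{R}\le\frac{\sin^2q}{1-u}+\frac{\sin^2p}{u}=\ell\int_0^1(\sin2qs+\sin2ps)\,ds\le2\ell\int_0^1\sin\ell s\,ds=4\sin^2\frac\ell2.$$
Thus $R\ge\cos^2(\ell/2)$. By concavity $\ell\le2\arctan(1/(2\sigma))$, so $R\ge1-\lambda$ and $\partial_xQ\le\lambda$.

If $\lambda<\lambda_c$, then $1/\sigma<\tan1.2$, so all three angles lie in $[-1.2,1.2]$. On this interval
$$\cos^2\theta\le\tfrac43-|\theta|<\tfrac32\cos^2\theta.$$
Indeed, on $[0,1.2]$ the function $\theta+\cos^2\theta$ increases to a value below $1.332$, while $\theta+\frac32\cos^2\theta$ first increases and then decreases, with both end values above $1.39$. Since $\frac43-|\theta|$ is concave, we get $R<3/2$, that is, $\partial_xQ>-1/2$. ∎

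## Appendix B. Proof of Theorem 1

For parts 1 and 2 we fix a target $\mathbf z\in(0,1)^d$. We build a word that *hits*, meaning that it produces a candidate in $B_\delta(\mathbf z)$, from every starting point. Concatenating such words for $\mathcal O(\delta^{-d})$ targets gives a $2\delta$-covering word, which suffices.

Fix $\eta\in(0,\delta]$. Let $u_j^*=F(z_j,z_j)$ and $\mathcal G_j=(u_j^*+g(1)\eta\mathbb Z)\cap(0,1)$. Coordinate $j$ is *settled* if $|x_j-z_j|\le\delta$.

At *stage $i$*, the coordinates $j>i$ are settled. We then use only letters with $u_j\in\mathcal G_j$ for $j\le i$ and $u_j=u_j^*$ for $j>i$. By Lemma 1, the coordinates $j>i$ remain settled. We write $\xi=x_i-z_i$.

The *key* of $\mathbf x$ at stage $i$ is the following letter. Its $j$-th coordinate is $u_j^*$ if $j>i$ or $|x_j-z_j|\le\eta$. Otherwise it is $F(x_j,z_j)$, rounded to $\mathcal G_j$ in the direction of $u_j^*$. By Lemma 1 the key hits from $\mathbf x$, and the $i$-th coordinate of its candidate is within $\eta$ of $z_i$.

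Let $S^\pm(r)$ list, in decreasing order of $u_i$, all stage $i$ letters such that $u_i=F(z_i\pm a,z_i)$ for some $a\in[0,r]$ with $z_i\pm a\in[0,1]$. These lists have length $\mathcal O(\eta^{1-d}(1+r/\eta))$. By the intermediate value theorem, the key belongs to $S^+(r)$ if $-\eta\le\xi\le r$, and to $S^-(r)$ if $-r\le\xi\le\eta$.

**Lemma 3.** *If $\xi\ge-\max(r,\eta)$ and $S^-(r)$ does not hit, then $\xi\ge-\eta$ after each move during $S^-(r)$, and also at its end.*

*Proof.* All letters of the list have $u_i\ge u_i^*$, so they preserve the inequality $\xi\ge-\eta$ by Lemma 1. If initially $\xi<-\eta$, the chain must move before its key is read. The letter accepted has $i$-th coordinate at least that of the key, so it leads to $\xi\ge-\eta$. ∎

### B.1 Part 1

Take $\eta=\delta$, and let $m$ be the least integer with $\bar\lambda^m\le\delta$. Because the thresholds are non-increasing, *a rejected letter continues to be rejected until the chain moves*.

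By induction on $i$, we construct a word $W_i$ of stage $i$ letters that hits whenever the coordinates $j>i$ are settled. The word $W_0$ is the single letter $\mathbf u^*$. Given $W_{i-1}$, let $V$ consist of $m+1$ copies of it. Write $S^+(1)=\mathbf a_1\cdots\mathbf a_n$ and define
$$U(j,k)=U(j-1,k)\ \mathbf a_j\,V\ U(j,k-1),$$
where $U(0,k)$ and $U(j,0)$ are empty. Set $W_i=S^-(1)\,V\,U(n,m)$, and suppose that this word does not hit.

Call the chain *quiet* if $\xi>\delta$ and every letter of $V$ has been rejected since the last move. If $\xi\ge-\delta$ before $V$, then the chain is quiet after $V$, and $\xi$ has not increased. To see this, note that each move during $V$ multiplies $\xi$ by a factor in $[0,\bar\lambda]$. Also $\xi>\delta$ at the start of each copy of $W_{i-1}$, since otherwise that copy would hit. So one of the first $m$ copies contains no move, and then no later copy contains one.

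We claim the following. If the chain is quiet with $\xi\le\delta\bar\lambda^{-k}$ before $U(j,k)$, then the same holds afterwards, and $\mathbf a_1,\dots,\mathbf a_j$ have all been rejected since the last move.

The claim is trivial for $j=0$ and vacuous for $k=0$. Otherwise, by induction, after $U(j-1,k)$ the chain has rejected $\mathbf a_1,\dots,\mathbf a_{j-1}$ from its current location. Its key is therefore not among them. There are two cases.

- If $\mathbf a_j$ is rejected, then all remaining letters of $U(j,k)$ are rejected too.
- If $\mathbf a_j$ is accepted, its $i$-th coordinate lies between that of the key and $u_i^*$. So it leads to $-\delta\le\xi\le\delta\bar\lambda^{-(k-1)}$. After $V$ the chain is quiet, and the claim for $U(j,k-1)$ applies.

This proves the claim. By Lemma 3, the chain is quiet after $S^-(1)V$, with $\xi\le1\le\delta\bar\lambda^{-m}$. At the end of $W_i$ it has therefore read all of $S^+(1)$ from a single location. This list includes its key, a contradiction.

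Finally, $U(n,m)$ consists of $\binom{n+m}{m}-1\le(n+1)^m$ blocks $\mathbf a_jV$. Since $n=\mathcal O(\delta^{-d})$ and $m=\mathcal O(\log(1/\delta))$, the length of $W_d$ is $\exp\mathcal O(\log^2(1/\delta))$. ∎

### B.2 Part 2

Let $\chi=\Lambda+\Lambda^2<1$ and $\eta=(1-\chi)\delta/2$. At stage $i$, a move by a letter with $u_i=F(z_i+a,z_i)$ leads to a new value $\xi'$ with $|\xi'|\le\Lambda|\xi-a|$.

For $r\ge\delta$, put $r_-=\Lambda(r+\eta)$. Let $Y(r)$ be obtained from $S^+(r)$ by inserting $S^-(r_-)$ after each letter. Suppose that $\xi\in[-\eta,r]$ initially and that $Y(r)$ does not hit.

A move by a letter of $S^+(r)$ leads from $[-\eta,r]$ into $[-r_-,r_-]$. The following copy of $S^-(r_-)$ restores $\xi\ge-\eta$ by Lemma 3. A move of either kind leads to
$$\xi'\le\Lambda(r+r_-)\le\chi r+\eta\le\tfrac{1+\chi}2\,r.$$
So $\xi\in[-\eta,r]$ holds again before the next letter of $S^+(r)$. At least one move occurs, because $Y(r)$ contains the initial key. Hence $\xi\in[-\eta,(1+\chi)r/2]$ at the end of $Y(r)$.

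Now read $S^-(1)$, and then $Y(r)$ for $r=((1+\chi)/2)^k$, $k=0,1,\dots$, as long as $r\ge\delta$. This hits or settles coordinate $i$, using $\sum_r\mathcal O(r^2\delta^{-2d})=\mathcal O(\delta^{-2d})$ letters. Do this for $i=d,\dots,1$ and finish with $\mathbf u^*$. ∎

### B.3 Part 3

We may assume that $\delta$ is a power of $1/2$. Put $\chi=\Lambda+1/2<1$ and $C=2/(1/2-\Lambda)$.

Let $Z$ be a dyadic cube with centre $\mathbf c$ and side $\rho\ge\delta$, and let $r\ge C\rho$. Let $S(Z,r)$ list the letters $\mathbf u\in g(1)\delta\mathbb Z^d$ such that $Q(\mathbf a,\mathbf u)\in B_{2\rho}(\mathbf c)$ for some $\mathbf a\in B_r(\mathbf c)$. Since $F$ is Lipschitz, this list has length $\mathcal O((r/\delta)^d)$. Each of its letters satisfies
$$\|Q(\mathbf x,\mathbf u)-\mathbf c\|\le2\Lambda r+2\rho\le\chi r,\qquad\mathbf x\in B_r(\mathbf c).$$
A chain that starts in $B_r(\mathbf c)$ and moves during $S(Z,r)$ thus ends in $B_{\chi r}(\mathbf c)$. If it does not move, then every point of $Z$ is within $\delta$ of a candidate, by Lemma 1.

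Define the word $W(Z)$ as follows. First read $S(Z,r)$ for $r=(2C+1)\rho\chi^k$, $k=0,1,\dots$, as long as $r\ge C\rho$. Then, if $\rho>\delta$, read $W(Z')$ for each of the $2^d$ children $Z'$ of $Z$.

We claim that, from any point of $B_{(2C+1)\rho}(\mathbf c)$, the word $W(Z)$ places a candidate within $(C+1)\delta$ of every point of $Z$. This is clear if one of the initial lists causes no move. Otherwise the chain reaches a candidate in $B_{C\rho}(\mathbf c)$, which suffices when $\rho=\delta$.

Suppose that $\rho>\delta$. Every later letter of $W(Z)$ maps some point of $B_{(C+1)\rho}(\mathbf c)$ into $B_{3\rho/2}(\mathbf c)$. It therefore preserves $B_{C\rho}(\mathbf c)$, because $\Lambda(2C+1)+3/2\le C$. This ball lies within $(2C+1)\rho/2$ of the centre of each child, so the claim follows by induction.

In $W(\mathcal X)$, each of the $1+\log_2(1/\delta)$ generations of cubes contributes $\mathcal O(\delta^{-d})$ letters. Rescaling $\delta$ by a constant completes the proof. ∎

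## Appendix C. Proof of Theorem 2

### C.1 Reduction to a pursuit game

We use only the first coordinate, translated so that $1/2$ becomes $0$. Fix $0<\lambda_-<\lambda<\lambda_+<1$ with $\lambda_+^2<\lambda_-$, and put $f_a(x)=Q(x,F(a,0))$.

Since $\lambda>0$, there is an $r_1>0$ such that $a\mapsto F(a,0)$ is injective on $[-r_1,r_1]$ and
$$f_a(a)=0,\qquad\lambda_-\le f_a'(x)\le\lambda_+\qquad(|a|,|x|\le r_1).\tag{2}$$
If $u_1^n=F(a,0)$ with $|a|\le r_1$, we call $a_n=a$ the *aim* at time $n$. Other times have no aim.

Choose $r\in(0,r_1)$ such that $F(x,y)\in F([-r_1,r_1],0)$ whenever $|x|,|y|\le r$. Let $\delta<r$ and $h=\delta/\lambda_-$. From a position $|x|<r$, the candidate at time $n$ can lie in $[-\delta,\delta]$ only if $a_n$ exists and $|x-a_n|\le h$.

A *path* starts at some time and remains in $(-r,r)$. At each later time $n$, a path at $x$ *dies* if $|x-a_n|\le h$. Otherwise it either stays or *jumps* to $f_{a_n}(x)$. It may jump only if $a_n$ differs from all the aims that have occurred since its last jump, or since its start.

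**Lemma 4.** *If a path starts outside $[-\delta,\delta]$ at time $0$ and survives through time $N$, then the input fails at level $\delta$ up to time $N$.*

*Proof.* Let $x_0,\dots,x_m$ be the successive positions of the path. Keep the jump times fixed, and regard these positions and the declined candidates as functions of $x_0$. They all stay outside $[-\delta,\delta]$ under small perturbations of $x_0$.

Suppose that a candidate $y$ declined at $x_j$ equals some $x_l$. Then its letter has an aim $a$, and $y=f_a(x_j)$. The case $l=j+1$ is excluded by the jump rule, because $Q(x_j,\cdot)$ is injective. Otherwise, $dy/dx_j\in[\lambda_-,\lambda_+]$, whereas $dx_l/dx_j\ge1$ for $l\le j$ and $dx_l/dx_j\le\lambda_+^2$ for $l\ge j+2$. So the equality $y=x_l$ is isolated in $x_0$. The same holds for an equality $x_j=x_l$ with $j\ne l$. After a small perturbation, the positions are therefore distinct from each other and from all declined candidates.

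Let $\bar\tau=\max_{n\le N}\tau_n$. Starting from $(\delta-|x|)_+$, add tents with fixed disjoint supports outside $[-\delta,\delta]$ to obtain a function $\psi$ such that $\psi(x_l)=l\eta$, and $\psi(y)=-\bar\tau-\eta$ at each declined candidate. Take $\eta>0$ so small that $m\eta<\delta/4$ and, if $\bar\tau=0$, that $\psi$ is 1-Lipschitz.

Algorithm 1 applied to $\psi$, viewed as a function of the first coordinate, follows the path, and all its comparisons are strict. Bernstein polynomials converge uniformly and preserve Lipschitz constants. One of sufficiently high degree therefore satisfies Definition 2. ∎

A set $B$ is *reached from $(A,m)$ at time $n$* if each of its points is occupied at time $n$ by a surviving path started in $A$ at time $m$. It is *fresh* if these paths can be chosen to jump at time $n$. In that case everything reached from $(B,n)$ is also reached from $(A,m)$. An aim is *new since $m$* at its first occurrence after time $m$. Every surviving path started at time $m$ may jump at such an aim.

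For $\alpha\in(0,1)$, we measure sets by their Hausdorff content $H(A)=\inf\sum_i|I_i|^\alpha$, the infimum being over countable covers of $A$ by intervals. This content is monotone and subadditive, and $H(I)=|I|^\alpha$ for an interval. We use three immediate consequences of the definition.

- **(H1)** A jump multiplies the content by at least $\lambda_-^\alpha$.
- **(H2)** The deaths caused by one aim reduce the content by at most $2h^\alpha$.
- **(H3)** Sets at mutual distance at least $\ell$ satisfy $H(\bigcup_iA_i)\ge\min(\ell^\alpha,\sum_iH(A_i))$.

Finally, put $L=2/(1-\lambda_+)$, so that $\lambda_+(L+2)\le L$.

### C.2 Survival against a $(t,d)$-sequence

We need only one property of $(t,d)$-sequences, which follows from their definition: $(u_1^n)$ visits each nondegenerate subinterval of $[0,1)$ with bounded gaps.

Fix $s>0$ with $Ls<r$. The interval $I=[-Ls,Ls]$ is preserved by $f_a$ for $|a|\le2s$. Let $j=\lceil L\rceil+1$. By (2), any $j$ jumps with aims in $[s,2s]$ send $I$ into $(-\infty,-\lambda_-s]$. Likewise, any $j$ jumps with aims in $[-2s,-s]$ send it into $[\lambda_-s,\infty)$.

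Choose $W$ so that any $W$ consecutive times contain $j$ distinct aims in each of these two intervals. Choose $W'$ so that any $W'$ consecutive times contain $W+1$ distinct aims in $[s,2s]$. Take $\alpha$ with $\lambda_-^{(j+1)\alpha}\ge3/4$, put $\mu=(2\lambda_-^2s)^\alpha$, and take $\delta<s$ with $2W'h^\alpha\le\mu/4$.

Start at time $m$ from a set $A\subset I$ with $H(A)\ge\mu$. One copy of $A$ jumps at the first $j$ new aims in $[s,2s]$, and another at the first $j$ new aims in $[-2s,-s]$. Both copies then jump at the $(W+1)$-th new aim in $[s,2s]$, which occurs in $(m+W,m+W']$.

By (H1) and (H2), each copy retains content at least $\mu/2$. The copies are at distance at least $2\lambda_-^2s$. By (H3), their union is a fresh subset of $I$ with content at least $\mu$. Iterating from $A=[s,Ls]$ gives paths surviving for any prescribed time, and Lemma 4 applies. ∎

## Appendix D. Proof of Theorem 3

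We use the game of Appendix C.1, with $\lambda_-+\lambda_-^2>1$. In particular $\lambda_->0.6$. A *cluster at $s\neq0$ of width $w$* is a subset of $[s-w|s|,s+w|s|]$. We write $\mathcal R(a,b)=\{x:a\le|x|\le b\}$.

### D.1 Constants

The following constants depend only on $\lambda_\pm$ and are chosen in the order listed.

1. Take $\beta\in(0,1/20)$ such that $\lambda_+(1+3\beta)\le1-\beta$ and
$$\gamma:=\lambda_-(1+\lambda_-)(1-2\beta)>1.$$
2. Take an integer $\ell_1$ with $\lambda_+^{\ell_1}L\le1/4$. Put $C=\max(L,8\lambda_-^{-\ell_1-1})$, $M=C^3$ and $\ell_0=\lceil\log C/\log\gamma\rceil$.
3. Put $\epsilon=\beta/(3M)$ and $\epsilon_0=\epsilon C^{-\ell_0}$. Take an integer $\ell_2$ with $(1+\epsilon)^{\ell_2}\ge2M^2$, and put $\kappa=1/(160\ell_2)$.
4. Take $\omega\in(0,\kappa/16]$ with $(1+\kappa/8)(1-\omega)^{\ell_0}\ge1$.
5. Put $\Delta_j=(1+3\beta)\lambda_+^j$, and take an integer $J\ge5$ with $4M\Delta_{J-3}\le\epsilon_0$.
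6. Let $b=\lceil8/\kappa^2\rceil$. Take integers $j_1=J,j_2,\dots,j_b$ with $j_{i+1}\ge j_i+J$ and $M\Delta_{j_{i+1}}\le\lambda_-^{j_i+J}/(8M)$. Put $j_*=j_b+J$.
7. Take $\alpha\in(0,1)$ with $\big(\lambda_-^{j_*+\ell_1+2}/(8M)\big)^\alpha\ge1-\omega/2$. Put $D'=8/(1-(1+\epsilon)^{-\alpha/2})$.

A last constant $D>1$ is fixed in D.3. Let $r_0=r/(2M)$ and, for $h<1$,
$$p=\lfloor h^{-\alpha/4}\rfloor,\qquad q=Jp,\qquad\mu_k(\rho)=D^kq\,(h\rho)^{\alpha/2}.$$

### D.2 The induction

We prove the following statements for all $k\ge0$, all $\rho\in(0,r_0]$ and all times $m\le N\le m+p^k$. In both, the paths used remain in $[-M\rho,M\rho]$.

**(P$_k$)** *Let $A$ be a cluster at $\pm\rho$ of width $\epsilon$, with $H(A)\ge\mu\ge\mu_k(\rho)$. Then a subset of $\mathcal R(\rho/M,M\rho)$ of content at least $\mu/20$ is reached from $(A,m)$ at time $N$.*

**(P$'_k$)** *Let $A\subset\mathcal R(\rho',\rho)$, where $\rho'\ge0$, with $H(A)\ge\mu\ge D'\mu_k(\rho)$. Then a subset of $\mathcal R(\rho'/M,M\rho)$ of content at least $\kappa\mu$ is reached from $(A,m)$ at time $N$.*

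These statements imply the theorem. Take $A=[(1-\epsilon)r_0,r_0]$, which has content $(\epsilon r_0)^\alpha$. Since $\mu_k(r_0)\le D^kJh^{\alpha/4}$, for small $\delta$ we can apply (P$_k$) with $k$ proportional to $\log(1/\delta)$. Some path then survives through time $p^k\ge\exp(c\log^2(1/\delta))$, and Lemma 4 concludes.

The hypotheses of (P$_k$) give $\mu_k(\rho)\le\mu\le\rho^\alpha$, and hence
$$h\le D^{-2k/\alpha}\rho,\qquad qh^\alpha\le D^{-k}\mu.\tag{3}$$
For (P$_0$), let all paths stay. The content lost is at most $2h^\alpha\le2\mu/5$.

*Proof that (P$_k$) implies (P$'_k$).* Remove from $A$ the interval $[-\bar\rho,\bar\rho]$, where $(2\bar\rho)^\alpha=\mu/2$. Split the rest by sign and by the ranges $\rho_{j+1}<|x|\le\rho_j$, where $\rho_j=\rho(1+\epsilon)^{-j}$. Each piece is a cluster at $\pm\rho_j$ of width $\epsilon$.

Discard the pieces of content less than $\mu_k(\rho_j)$. By the definition of $D'$, their contents sum to at most $\mu/4$. Among the other pieces, some choice of a sign and of a residue of $j$ modulo $\ell_2$ gives contents summing to at least $\mu/(8\ell_2)$.

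Apply (P$_k$) to each chosen piece. The resulting sets lie in the annuli $\mathcal R(\rho_j/M,M\rho_j)$, which are at mutual distance at least $2\bar\rho$. By (H3), their union has content at least $\kappa\mu$. ∎

### D.3 The inductive step

Assume (P$'_k$), and let $\rho,\mu,N$ be as in (P$_{k+1}$). We consider centres $s$ and contents $\nu$ satisfying
$$\rho/C\le|s|\le C^2\rho,\qquad\mu/10\le\nu\le\mu/8.\tag{4}$$
By (3) at level $k+1$, (H1), (H2) and the choice of $\alpha$, we can fix $D$ large enough, independently of $k$ and $h$, that the following hold.

- **(a)** $h\le\epsilon\lambda_+^{j_*}|s|$.
- **(b)** A set of content at least $\kappa\nu/2$ keeps a fraction at least $1-\omega$ of its content through at most $j_*+\ell_1+2$ jumps and at most $q+j_*+\ell_1$ aims that cause deaths.
- **(c)** $D'\mu_k(\rho)\le\kappa\nu/4$. Thus (P$'_k$) applies, with any outer radius at most $\rho$, to sets of content at least $\kappa\nu/4$.

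Since $\mu\le\rho^\alpha$, the choice of $\alpha$ also gives
$$\big(\lambda_-^{j_*}|s|/(8M)\big)^\alpha\ge|s|^\alpha/2\ge2\nu.\tag{5}$$

**Lemma 5.** *Assume (4). Let $A$ be a cluster at $s$ of width $w\in[\epsilon_0,\epsilon]$ with $H(A)\ge\nu$, and let $m\le N\le m+p^{k+1}$. Select any row of the table below. Then, from $(A,m)$ and by paths remaining in $[-C|s|,C|s|]$, one can reach either*

- *a subset of $\mathcal R(|s|/C,C|s|)$ of content at least $(1-\omega)\nu$ at time $N$, or*
- *a fresh cluster at some $s'$, at a time in $(m,N]$, with the properties in the selected row.*

| Operation | Range of $\lvert s'/s\rvert$ | Width | Content at least |
|---|---|---|---|
| Renew | $[1/C,\,C]$ | $\epsilon_0$ | $(1+\kappa/8)\nu$ |
| Outward | $[\gamma,\,C]$ | $Cw$ | $(1-\omega)\nu$ |
| Inward | $[1/C,\,1/\gamma]$ | $Cw$ | $(1-\omega)\nu$ |

*Proof of (P$_{k+1}$) from Lemma 5.* Start with a cluster of width $\epsilon$ and content at least $\mu/10$, with $|s|\in[\rho,C\rho]$. Renew it, so that $|s|\in[\rho/C,C^2\rho]$. Then apply Outward while $|s|<\rho$, or Inward while $|s|>C\rho$.

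After at most $\ell_0$ such operations, $|s|\in[\rho,C\rho]$ again. The width is at most $C^{\ell_0}\epsilon_0=\epsilon$, and the content is at least $\mu/10$ by the choice of $\omega$. Condition (4) holds throughout, so the cycle can be repeated.

Each operation advances time, so the first alternative of Lemma 5 eventually occurs. It gives a subset of $\mathcal R(\rho/M,M\rho)$ of content at least $\mu/20$ at time $N$. ∎

### D.4 Proof of Lemma 5

By symmetry, take $s>0$. Call a time *critical* if its aim is new since $m$ and lies within $2\epsilon s$ of $s$. By (a), a point that stays in $A$ can die only at a critical time. If $(m,N]$ contains fewer than $q$ critical times, staying gives the first alternative, by (b).

Otherwise, let $A^\circ$ consist of the points of $A$ at distance more than $h$ from the first $q$ critical aims. These points can stay alive through the $q$-th critical time. Split the first $q$ critical times into $p$ consecutive groups of $J$. One group $n_1<\dots<n_J$ satisfies $n_J-n_1\le p^k$, so (P$'_k$) is available within this period. Both $A^\circ$ and the critical aims lie in $[(1-\beta)s,(1+\beta)s]$.

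**Step 1: gaining content.** We show that at time $n_{J-1}-1$ one can reach a set $E$ with
$$E\subset[-Ls,\beta s],\qquad\operatorname{diam}E\le\epsilon_0s/2,\qquad H(E)\ge(1+\kappa/4)\nu.\tag{6}$$

Let a copy of $A^\circ$ jump at time $n_1$. It becomes a fresh subset of $[-3\epsilon s,3\epsilon s]$ of content at least $\nu/2$. By (P$'_k$), at time $n_2-1$ we reach a set $G\subset[-\beta s,\beta s]$ with $H(G)\ge\kappa\nu/2$.

We now move the *pair* formed by $G$ and a second copy of $A^\circ$, until time $n_{J-1}-1$. Both halves jump together at $n_2,\dots,n_{J-2}$. They also jump together whenever an aim comes within $h$ of the pair; call these jumps *forced*. A forced jump is allowed, since an earlier occurrence of the same aim during the current stay would already have forced a jump. Points of the pair die only at forced jumps.

Consider the pair after its $j$-th jump, for $j\le j_*$. By (2), its diameter is at most $\lambda_+^j(1+2\beta)s$, and the convex hulls of its halves are at distance at least $\lambda_-^js/2$. If this jump is the first one or is forced, then the pair lies in $[-\Delta_js,\Delta_js]$, by (a). A jump at a critical time maps $[-Ls,(1-\beta)s]$ into $[-Ls,0]$, and $\Delta_j\le1-\beta$. So in all cases the pair lies in $[-Ls,\Delta_js]$.

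*Case 1: the pair makes at most $j_*$ jumps.* Let $E$ be its final position. It has made at least $J-3$ jumps, which gives the first two parts of (6). By (b), (H3) and (5),
$$H(E)\ge(1-\omega)(1+\kappa/2)\nu\ge(1+\kappa/4)\nu.$$

*Case 2: the pair would make more than $j_*$ jumps.* At most $J-3$ of its jumps are unforced. So for each $i\le b$, some jump with index $j\in[j_i,j_i+J)$ is forced. Just after this jump, one half of the pair is a fresh subset of $\mathcal R(\lambda_-^js/4,\Delta_js)$ of content at least $\kappa\nu/4$.

Apply (P$'_k$) to a copy of this half, up to time $n_{J-1}-1$. We reach a set
$$E_i\subset\mathcal R\big(\lambda_-^{j_i+J}s/(4M),\ M\Delta_{j_i}s\big),\qquad H(E_i)\ge\kappa^2\nu/4.$$
By the choice of the $j_i$, these sets are at mutual distance at least $\lambda_-^{j_*}s/(8M)$. Their union $E$ has content at least $2\nu$, by (H3), (5) and the choice of $b$. It lies in $[-M\Delta_Js,M\Delta_Js]$, so (6) holds in this case too.

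**Step 2: the three operations.** All content bounds below follow from (b) and (6).

*Renew.* Let $E$ jump at $n_{J-1}$. This gives a fresh set
$$E'\subset[-Ls,\,-\lambda_-(1-2\beta)s]\subset[-Ls,-s/2].$$
It is a cluster of width $\epsilon_0$ at any of its points. Its content is at least $(1-\omega)(1+\kappa/4)\nu\ge(1+\kappa/8)\nu$.

*Outward.* Suppose first that no aim between $n_{J-1}$ and $n_J$ comes within $h$ of $E'$. Let $E'$ stay, and then jump at $n_J$. By (2), it lands in $[-Ls,-\gamma s]$.

Otherwise, let $a$ be such an aim. Let $A^\circ$ jump at the first occurrence of $a$ after time $m$. Every $x\in A^\circ$ satisfies
$$(1+\lambda_-)(1-2\beta)s\le x-a\le(L+2)s,$$
so $A^\circ$ lands in $[\gamma s,Ls]$. In both cases we obtain a fresh cluster of width $2w\le Cw$.

*Inward.* Let the pair formed by $E$ and $A^\circ$ jump at $n_{J-1}$. Afterwards let it jump only when forced, until it has made $\ell_1$ forced jumps or time $N$ is reached.

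The pair remains in $[-Ls,Ls]$, and after its $i$-th forced jump it lies within $\lambda_+^iLs+h$ of zero. The convex hulls of its halves remain at distance at least $\lambda_-^{\ell_1+1}s/2\ge4s/C$. Hence, at each time, one half is at distance at least $2s/C$ from zero.

If time $N$ comes first, this half gives the first alternative of the lemma. Otherwise, after the last forced jump, it is a fresh subset of $\mathcal R(2s/C,s/2)$ of diameter at most $2ws$. It is therefore a cluster of width $Cw$. Since $\gamma<2$, it has the required properties. This proves Lemma 5 and Theorem 3. ∎
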